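# Covering the Most Points with Two Rectangles in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *2-rectangle-cover problem* is studied: given $n$ nonnegatively weighted points in the plane, place two axis-parallel rectangles of prescribed dimensions, possibly overlapping, so that their union contains as much weight as possible. The best previous running time was $O(n^2)$, for two identical rectangles. It is shown that, for every fixed $\epsilon>0$, the problem can be solved exactly in $O(n^{1+\epsilon})$ time for unit weights and in $O(n^{4/3+\epsilon})$ time for real weights. The first bound is optimal up to the factor $n^\epsilon$. Lowering the exponent $4/3$ in the second would beat exhaustive search for a heaviest 4-clique in a weighted 3-uniform hypergraph. As an application, the planar rectilinear two-center problem with any number of outliers is solved in $O(n^{1+\epsilon})$ time.

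**Keywords:** facility location, maximum coverage, Monge matrix, rectangle cover.

## 1 Introduction

Let $P$ be a set of $n$ points in the plane, each with a nonnegative weight, and suppose that we are given $t$ *templates*, each a closed axis-parallel rectangle. The *$k$-rectangle-cover* problem asks for $k$ translates of templates whose union contains the greatest total weight. A template may be reused, the rectangles may overlap, and a point that is covered more than once counts once. With a single square template, this is the problem of placing $k$ facilities so as to serve the largest population within a given $L_\infty$-distance.

Dasgupta, Janardan, and Sherwani [DJS93] treated this problem as an example of maximum coverage. They gave an exact algorithm with running time $O(t^kn^{2k-1}\log n)$ and proposed the greedy algorithm as a cheaper approximation. Their questions about general set systems have known answers: the greedy ratio tends to $1-1/e$ [NWF78], and no polynomial-time algorithm achieves a better constant unless P = NP [Fei98]. They also asked for fast exact algorithms for a fixed number $k>1$ of identical rectangles.

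One rectangle can be placed in $O(n\log n)$ time [IA83], and so can two disjoint squares [CDS+08]. Overlap has been the obstacle. For two unit squares, Mahapatra, Goswami, and Das [MGD15] obtained $O(n^2\log^2 n)$ time. Chung, Lee, and Ahn [CLA25] recently obtained $O(n^2)$, and $O(n^k)$ for $k$ squares. For large $k$ there is an $n^{O(\sqrt k)}$ algorithm [MP15]. We know of no earlier subquadratic algorithm for $k=2$, even with unit weights.

How much more does the second rectangle really cost? We prove the following theorem. The algorithms are deterministic, and arithmetic on coordinates and weights has unit cost.

**Theorem 1** *Fix $\epsilon>0$, and consider the 2-rectangle-cover problem with $n$ points and $t$ templates.*

*(a) If the weights are nonnegative integers with sum $W$, the problem can be solved in $O(t^2(n+W)n^{\epsilon})$ time. For unit weights this is $O(t^2n^{1+\epsilon})$.*

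*(b) If the weights are nonnegative reals, the problem can be solved in $O(t^2n^{4/3+\epsilon})$ time.*

*(c) Suppose that the problem with real weights and one square template can be solved in $O(n^{4/3-\gamma})$ time, where $0<\gamma<1/3$. Then, given four nonnegative $N\times N\times N$ arrays $h_1,\dots,h_4$, the value*
$$\max_{p,q,\alpha,\beta}\ \bigl[h_1(p,q,\alpha)+h_2(p,q,\beta)+h_3(p,\alpha,\beta)+h_4(q,\alpha,\beta)\bigr]\tag{1}$$
*can be computed in $O(N^{4-3\gamma})$ time.* □

Computing (1) amounts to finding a heaviest 4-clique in a weighted 3-uniform hypergraph. The conjecture that even the unweighted version needs $N^{4-o(1)}$ time [LVW18] was recently refuted by algebraic methods [ALP+26, CIMY26, Fis26]. We therefore do not claim that (b) is optimal. Part (c) shows what any improvement would have to accomplish.

Two rectangles that overlap at a corner interact only at the two reflex vertices of their union, and each interaction is described by a Monge matrix. We use this to reduce the problem to subproblems in which one rectangle moves along a monotone chain. For integer weights, the work on a chain can then be charged to the weight that affects the other rectangle.

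Several of our tools are borrowed. The representation of a matrix by its core comes from Russo [Rus12] and from Gawrychowski, Gorbachev, and Kociumaka [GGK24]. Shrinking each subproblem to the size of its core follows [GGK24] and Chan [Cha13]. The encoding in (c) is in the spirit of [BDT16], and hypercliques were related to coverage by two cubes in twelve dimensions in [CHY23].

Sections 2, 3, and 4 prove the three parts of Theorem 1. Section 5 applies part (a) to the two-center problem, and Section 6 lists open problems.

## 2 Proof of Theorem 1(a)

Assume $n\ge2$, fix a small $\delta>0$, and let $r=\lceil n^\delta\rceil$. The notation $\tilde O$ hides a power of $\log n$ that may depend on $\delta$. The notation $O^*$ also hides a factor $r^C$, where $C$ is an absolute constant. For small enough $\delta$, the hidden factors are $O(n^\epsilon)$.

### Matrices and their cores

The *density* of a matrix $M$ at $(i,j)$ is
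$$M(i,j)+M(i+1,j+1)-M(i,j+1)-M(i+1,j).$$
We picture it as lying in the *gap* between rows $i$ and $i+1$ and in the gap between columns $j$ and $j+1$. For $i\le i'$ and $j\le j'$, the densities between rows $i,i'$ and columns $j,j'$ sum to
$$M(i,j)+M(i',j')-M(i,j')-M(i',j).\tag{2}$$

A nonzero density is a *core element*. Let $c(M)$ be the number of core elements, and let the *mass* $\mu(M)$ be the sum of their absolute values. We call $M$ *Monge* if no density is negative. Adding constants to rows or columns changes no density.

A matrix is *accessible* if each entry can be computed in $\tilde O(1)$ time. It is *stored* if we have its first row, its first column, and a list of its core elements. The *size* of a stored matrix is the total number of rows, columns, and core elements. We note the following for a stored matrix of size $s$.

(i) By (2) and orthogonal range summation, it can be made accessible in $\tilde O(s)$ time.

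(ii) Consecutive rows differ by a step function whose steps are the core elements in their gap. So we can *sweep* the rows in order, keeping the current row in a segment tree that answers range-maximum queries, in $\tilde O(s)$ total time. The same holds for columns.

(iii) The densities of a submatrix, contiguous or not, are sums of disjoint groups of densities. Passing to a submatrix therefore preserves the Monge property and increases neither $c$ nor $\mu$. It takes $\tilde O(s)$ time.

(iv) The rows can be cut into at most $r$ intervals, called *slabs*, each with at most $c(M)/r$ core elements in its interior gaps. To do so, scan the gaps and cut at a gap whenever it takes the count since the last cut above $c(M)/r$. The same holds for columns.

We use one published data structure [KMNS12, GMW15]. For a Monge matrix with $p$ rows and columns, it is built with $O(p\,\mathrm{polylog}\,p)$ operations and entry evaluations. It then returns the maximum of any contiguous submatrix with $O(\mathrm{polylog}\,p)$ operations and evaluations.

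**Lemma 1** *Let $M$ be an accessible Monge matrix with $p$ rows and columns. Cut its rows and columns into intervals, and let $M'$ be the matrix of block maxima. Then $M'$ is Monge, $c(M')\le4c(M)$, and $M'$ can be made accessible in $\tilde O(p)$ time.*

**Proof** The data structure gives the access. For the other claims, it suffices to show that merging only the rows preserves the Monge property and at most doubles $c$.

Let $I<I'$ be consecutive row intervals. Let $i\in I$ attain $M'(I,j+1)$, and let $i'\in I'$ attain $M'(I',j)$. Then
$$M'(I,j+1)+M'(I',j)\le M(i,j)+M(i',j+1)\le M'(I,j)+M'(I',j+1).$$
Suppose that $M$ has no core element in this column gap within the rows $I\cup I'$. Then columns $j$ and $j+1$ differ by a constant on those rows, so this density of $M'$ is zero. Each core element of $M$ lies within at most two sets $I\cup I'$. □

Each use of Lemma 1 multiplies the access time by a polylogarithmic factor. These uses will be nested only $O(1/\delta)$ deep, so the access time remains $\tilde O(1)$.

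**Lemma 2** *Let $M$ be an accessible Monge matrix with $p$ rows and columns. Suppose that $q\le n^{O(1)}$ operations are given in advance, each adding a number to an interval of rows or of columns. The maximum entries after all the successive operations can be found in $O^*(p+q)$ total time.*

**Proof** Divide the operations into at most $r$ consecutive batches of length at most $\lceil q/r\rceil$. For each batch, compute the row and column offsets accumulated before it. Cut the offset matrix at the endpoints of the intervals of the batch, and apply Lemma 1.

The resulting matrix has dimensions linear in the length of the batch. The batch acts on it by interval additions, and its maximum always equals that of the full matrix. Solve batches of length one by inspection, and recurse on the others. There are $O(1/\delta)$ levels, each costing $\tilde O(r(p+q))$. □

### From rectangles to four matrices

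An instance of the *four-matrix problem* consists of ordered index sets $X,Y,U,V$, stored matrices $F,G$, and accessible Monge matrices $D,E$. We wish to maximize
$$\Phi(a,b)=F(x,y)+G(u,v)+D(x,u)+E(y,v)$$
over $a=(x,y)\in X\times Y$ and $b=(u,v)\in U\times V$. We write $f,g,d,e$ for $c(F),c(G),c(D),c(E)$, and $\mu$ for $\mu(G)$. The size of the instance is $f+g+d+e$ plus the number of indices.

**Lemma 3** *For a fixed pair of templates, the 2-rectangle-cover problem reduces in $\tilde O(n)$ time to four-matrix instances, each of size $O(n)$, with total size $\tilde O(n)$. If the weights are integers with sum $W$, then all entries are integers and the masses $\mu$ sum to $\tilde O(W)$.*

**Proof** Write $w(R)$ for the weight of the points in $R$. A rectangle can be slid right and up, without losing points, until its left and bottom sides have coordinates of input points. So it suffices to consider $O(n)$ abscissae and $O(n)$ ordinates for the sides of the two rectangles $R_1,R_2$.

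Let $x,y$ be the coordinates of the right and top sides of $R_1$, and let $v,u$ be those of the left and bottom sides of $R_2$. Thus $x,v$ range over the abscissae and $y,u$ over the ordinates. We try both orders of the templates and all eight symmetries of the axes. For one of these choices, an optimal pair falls under one of three cases.

*Case 1: the rectangles are disjoint and $x<v$.* As functions of position, $w(R_1)$ and $w(R_2)$ are matrices with at most $4n$ core elements each. Two sweeps give the best $y$ for each $x$ and the best $u$ for each $v$. Prefix maxima then give the optimum.

*Case 2: $R_1\cap R_2=[v,x]\times[u,y]$.* For all positions with $v\le x$ and $u\le y$, this box contains $R_1\cap R_2$. Hence
$$w(R_1)+w(R_2)-w([v,x]\times[u,y])$$
never exceeds $w(R_1\cup R_2)$, and it is exact in the present case. Let $\Gamma(x,y)$ be the weight in $(-\infty,x]\times(-\infty,y]$, where a superscript minus on an argument excludes that boundary. The displayed expression equals $\Phi$ for
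$$F=w(R_1)-\Gamma(x,y),\quad G=w(R_2)-\Gamma(v^-,u^-),\quad D=\Gamma(x,u^-),\quad E=\Gamma(v^-,y).$$
Each matrix has $O(n)$ core elements and can be stored in $\tilde O(n)$ time, and $\mu(G)\le5W$. Since the weights are nonnegative, $D$ and $E$ are Monge.

*Case 3: the rectangles meet, and the vertical extent of $R_2$ lies within that of $R_1$.* The intersection has the vertical extent of $R_2$. Up to reflection, its horizontal extent is $[v,x]$, that of $R_1$, or that of $R_2$. For each of these possibilities, subtract the weight of the box so described from $w(R_1)+w(R_2)$, requiring $v\le x$ in the first. We again get a lower bound on the covered weight that is exact in the case at hand. It has the form $\Phi$ with $O(n)$ core elements and with $E=0$, although $D$ need not be Monge.

We now remove the constraints $v\le x$ and $u\le y$. Let $c$ be the total number of core elements.

First we *thin* the instance. Cut the common range of $x$ and $v$ at every gap that holds a core element. Inside a resulting interval, moving $x$ or $v$ changes $\Phi$ by an amount independent of the other variables. We therefore keep only the best $x$, the best $v$, and the best pair $v\le x$ of that interval. Treat the other axis in the same way. For an unconstrained variable, keep one best index per interval. The optimum is unchanged, and the size is now $O(c+1)$.

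If $c=0$, solve the instance by inspection. Otherwise, note that each of the four matrices has exactly one of $x,v$ as an index. Choose a gap in their common range with at most $c/2$ core elements on either side. There are three subproblems:

- $x$ and $v$ are both to the left of the gap;
- both are to the right;
- $v$ is to the left and $x$ is to the right.

The third has no constraint between $x$ and $v$. Thin the first two and recurse on them. The depth is $O(\log n)$, and by (iii) the cores and masses at each depth sum to at most their original values. Removing $u\le y$ in the same way costs another logarithmic factor.

The unconstrained instances from Case 2 are the ones we output. In those from Case 3 we have $E=0$. There we eliminate $y$ and $v$ by sweeping $F$ and $G$, and finish by sweeping $D$. □

It suffices to compute optimal values. Optimal indices, and hence the rectangles, can then be recovered with $O(\log n)$ further calls by halving the index sets.

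Call an instance *reduced* if $|X|,|Y|\le f+1$ and $|U|,|V|\le g+1$.

**Lemma 4** *An instance can be replaced by a reduced one with the same optimum in $\tilde O(|X|+|Y|+|U|+|V|+f+g)$ time. The values $f,g,\mu$ do not increase, $d$ and $e$ grow by a factor of at most 4, and integer entries remain integers.*

**Proof** Cut $X$ at the gaps that hold core elements of $F$, and cut $U$ at those that hold core elements of $G$. On an interval $I$ of $X$ with first index $x_I$, we have $F(x,y)=F(x_I,y)+\varphi(x)$ for some function $\varphi$. Similarly, $G(u,v)=G(u_J,v)+\psi(u)$ on an interval $J$ of $U$.

Keep only the rows $x_I$ of $F$ and $u_J$ of $G$, and replace $D$ by
$$D'(I,J)=\max_{x\in I,\ u\in J}\bigl[\varphi(x)+D(x,u)+\psi(u)\bigr].$$
Lemma 1 applies to $D'$. Then do the same with $Y$, $V$, and $E$. □

### From four matrices to chains

We picture $X\times Y$ and $U\times V$ as grids, with the first coordinate increasing eastward and the second northward. Let $\sigma$ denote one of the closed quadrants NE, NW, SE, SW, and let $-\sigma$ be its opposite. A *chain* is a sequence in $X\times Y$ along which each coordinate is weakly monotone. A *staircase* is a chain of unit steps that joins opposite corners of the grid.

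Fix an optimal solution $(a^*,b^*)$ in which $a^*$ is lexicographically largest.

**Lemma 5** *Given a reduced instance and $b_0\in U\times V$, we can find in $\tilde O(f+1)$ time a descending staircase, with sides NE and SW, and an ascending staircase, with sides NW and SE, that have the following property. If $b^*-b_0\in\sigma$, then $a^*$ does not lie strictly on the $-\sigma$ side of the corresponding staircase.*

**Proof** Order $X\times Y$ by $\Phi(a,b_0)$, breaking ties lexicographically. Say that $a$ is *$\sigma$-beaten* if some $a'$ with $a'-a\in\sigma$ is larger in this order.

If $a'-a$ and $b-b_0$ lie in the same quadrant, then (2), applied to $D$ and to $E$, gives
$$\Phi(a',b)-\Phi(a,b)\ \ge\ \Phi(a',b_0)-\Phi(a,b_0).$$
By the choice of $a^*$, it follows that $a^*$ is not $\sigma$-beaten when $b^*-b_0\in\sigma$.

To build the descending staircase, walk from the northwest corner. At $(x,y)$, compare the largest element of the row segment $\{(x',y):x'\ge x\}$ with the largest element of the column segment $\{(x,y'):y'\le y\}$.

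- If the former is at least as large, step east. Every element strictly below $(x,y)$ in its column is then NE-beaten.
- Otherwise, step south. Every element strictly to the right of $(x,y)$ in its row is then SW-beaten.

On the east or south boundary, take the only available step, which leaves no elements behind. At the end, everything strictly on the SW side is NE-beaten, and everything strictly on the NE side is SW-beaten.

One row sweep and one column sweep of $F(x,y)+D(x,u_0)+E(y,v_0)$, where $b_0=(u_0,v_0)$, supply all the comparisons. The ascending staircase is built in mirror image. □

Divide $X\times Y$ into *tiles* of $r^2\times r^2$ elements, allowing smaller tiles along the boundary. A set is *$\sigma$-closed* if, together with $a$, it contains every $a'$ with $a'-a\in\sigma$. A *zone* is an intersection of four sets $K_\sigma$, one for each quadrant, where $K_\sigma$ is a $\sigma$-closed union of tiles. Each $K_\sigma$ is described by one threshold per column of tiles.

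An intersection of zones is a zone. The complement of a $\sigma$-closed set is $(-\sigma)$-closed. Hence the complement of a zone is a disjoint union of four zones, obtained by classifying its elements by the first of the four sets that they miss.

**Lemma 6** *For a zone $Z$ of a reduced instance, we can construct in $\tilde O(f+1)$ time a stored matrix $F_Z$ such that $F_Z=F$ on $Z$ and $F_Z\le F$ everywhere. It satisfies*
$$c(F_Z)\le f_Z+4(f/r^2+1),$$
*where $f_Z$ counts the core elements of $F$ whose four surrounding entries all lie in $Z$. If $F$ has integer entries, so does $F_Z$.*

**Proof** Consider a core element not counted by $f_Z$. One of its four entries misses some $K_\sigma$. The entry farthest in direction $-\sigma$ then misses $K_\sigma$, and so does the whole quadrant that opens from that entry in direction $-\sigma$. The indicator matrix of this quadrant has one core element, of value $\pm1$, at the position under consideration. Subtracting a multiple of it cancels the core element and changes nothing on $Z$.

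Do this for all such elements. No entry rises by more than $\mu(F)$.

The complement of each $K_\sigma$ is a union of at most $\lceil|X|/r^2\rceil\le f/r^2+1$ quadrants, one per column of tiles. Subtract $\mu(F)$ on each of these quadrants. Each subtraction adds at most one core element, and afterwards no entry exceeds that of $F$. □

The next lemma is the main step.

**Lemma 7** *From a reduced instance we can construct, in $O^*(f+g+1)$ time, $O(r^6)$ chains of length at most $2f+2$ and $O(r^2)$ reduced instances, called its children. The optimum is the largest of the optima of the children and the optima obtained by restricting $a$ to a chain. Integer entries remain integers. The parameters of the children satisfy $g_i\le g/r$ and*
$$\sum g_i=O(g\log r),\qquad\sum\mu_i=O(\mu\log r),$$
$$\sum d_ie_i=O(de\log r),\qquad\sum(f_i+1)=O(f\log r+r^2).$$

**Proof** Apply (iv) to $G$ to cut each of $U$ and $V$ into at most $r$ slabs. This divides $U\times V$ into *cells*. A cut of $U$ just after $u_0$ and a cut of $V$ just after $v_0$ define a *pivot* $b_0=(u_0,v_0)$. These two cuts assign each cell to one quadrant $\sigma$, and every $b$ in the cell satisfies $b-b_0\in\sigma$. Apply Lemma 5 to every pivot.

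*The chains.* The tiles met by one staircase form a monotone sequence. The elements that occupy the same position within these tiles form a chain, so $r^4$ chains cover the tiles. We output these chains for all $O(r^2)$ staircases. From now on we may assume that the tile of $a^*$ meets no staircase.

*Allowed cells.* Let $K_\sigma(b_0)$ be the union of the tiles that lie strictly on the $\sigma$ side of the corresponding staircase of $b_0$. This set is $\sigma$-closed. Say that a cell is *allowed* for $a$ if $a\in K_\sigma(b_0)$ for every pivot $b_0$, where $\sigma$ is the quadrant to which $b_0$ assigns the cell. By Lemma 5, the cell of $b^*$ is allowed for $a^*$.

No $a$ lies in both $K_\sigma(b_0)$ and $K_{-\sigma}(b_0)$. So each pivot permits no quadrant, one quadrant, or two adjacent quadrants, and in each case the permitted cells form a possibly empty rectangle. The cells allowed for $a$ are the intersection of these rectangles. They include no $2\times2$ block, since the pivot at its center would permit all four quadrants. Thus *the cells allowed for $a$ form an interval within a single row or column of cells.*

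*Strips.* Build a balanced binary tree over each row of cells and over each column of cells. Call the set of cells below a node a *strip*. A single cell is regarded as one strip with up to two parents. There are $O(r^2)$ strips, and each cell lies in $O(\log r)$ of them.

A strip is *maximal* for $a$ if all its cells are allowed for $a$ and none of its parents has this property. Since the allowed cells form an interval, $O(\log r)$ strips are maximal for $a$, and they cover the allowed cells.

*The children.* The set of $a$ for which all cells of a strip $S$ are allowed is a zone. Removing the zones of its parents leaves the set of $a$ for which $S$ is maximal, which is therefore a disjoint union of at most 16 zones. For each such zone $Z$, form a child by restricting $b$ to $S$, replacing $F$ by $F_Z$, and applying Lemma 4.

Since $F_Z\le F$, no child has a larger optimum than its parent. Some child has $a^*\in Z$ and $b^*\in S$, and so has the same optimum.

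*The bounds.* A strip lies within one slab, so $g_i\le g/r$. Each $b$ lies in the strips of $O(\log r)$ children, which gives the bounds on $\sum g_i$ and $\sum\mu_i$.

Consider a core element of $D$ in the gap after $u$ and a core element of $E$ in the gap after $v$. Both survive the restriction to $S$ only if $(u,v)\in S$. Each such pair therefore survives $O(\log r)$ times. Lemma 4 contributes a further factor of at most 16 to $\sum d_ie_i$.

Finally, each $a$ lies in the zones of $O(\log r)$ children, so $\sum f_Z=O(f\log r)$. The remaining terms of Lemma 6 add up to $O(f+r^2)$.

The whole construction consists of $r^{O(1)}$ steps, each taking $\tilde O(f+g+1)$ time. □

Given an instance of size $s=O(n)$ and mass $\mu_0$, we reduce it and apply Lemma 7 recursively until $g=0$. At a leaf we have $|U|=|V|=1$, and one sweep finds the optimum.

The recursion has depth $O(1/\delta)$. The values $g$ on any level therefore sum to $\tilde O(s)$, which also bounds the number of internal nodes on that level. Summing the bounds of Lemma 7 over the whole tree gives
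$$\sum g=\tilde O(s),\quad\sum\mu=\tilde O(\mu_0),\quad\sum de=\tilde O(s^2),\quad\sum(f+1)=\tilde O(r^2s).\tag{3}$$
Apart from the work on the chains, the total time is $O^*(s)$.

### Solving a chain

Index a chain by $\tau=1,\dots,L$ so that $x_\tau$ is nondecreasing. If $y_\tau$ is nonincreasing, reverse the order of $V$, which changes neither $g$ nor $\mu$. Absorb $F(x_\tau,y_\tau)$ into row $\tau$ of $D$. We obtain a *chain instance*: maximize
$$D(\tau,u)+E(\tau,v)+G(u,v),$$
where $D$ and $E$ are accessible Monge matrices with no more core elements than before. The proof of Lemma 4, applied only to $U$ and $V$, reduces any chain instance to one with $|U|,|V|\le g+1$.

**Lemma 8** *A chain instance can be solved in $O^*(L+|U|+|V|+g+c(D))$ time. The same holds with $c(E)$ in place of $c(D)$.*

**Proof** Since $D$ is Monge, (2) tests whether a contiguous submatrix contains a core element. Repeated bisection therefore lists the core in $\tilde O(1+c(D))$ time.

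For fixed $u$, we want the maximum of the matrix $E$ after adding $D(\tau,u)$ to row $\tau$ and $G(u,v)$ to column $v$. By (ii), running through all $u$ takes $O(L+|U|+|V|+g+c(D))$ interval additions. Now apply Lemma 2. □

This is not yet enough, because many nodes of the recursion share the same core elements of $D$ and $E$. For integer entries we can remove the dependence on them.

**Lemma 9** *A reduced chain instance with integer entries can be solved in $O^*(L+\mu)$ time.*

**Proof** Integrality gives $g\le\mu$. If $g=0$, try every $\tau$.

Otherwise, apply (iv) to $G$ to obtain slabs $U_i$ and $V_j$. Let $v_1$ be the first index of $V$, and use Lemma 1 to compute all the values
$$m_i(\tau)=\max_{u\in U_i}\bigl[D(\tau,u)+G(u,v_1)\bigr].$$
Call $U_i$ *good* at $\tau$ if $m_i(\tau)\ge\max_l m_l(\tau)-\mu$.

By (2), the difference $G(u,v)-G(u',v)$ is within $\mu$ of $G(u,v_1)-G(u',v_1)$. Hence, if $(\tau,u,v)$ is optimal, the slab of $u$ is good at $\tau$.

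Call the first and last good slabs *outer* at $\tau$, and call the slabs strictly between them *inner*. Let $T_i$ be the set of $\tau$ at which $U_i$ is inner. We claim that the submatrix of $D$ on $T_i\times U_i$ has at most $2\mu$ core elements.

To see this, assume that $T_i$ is nonempty, and put
$$\lambda(\tau)=\max_{l<i}m_l(\tau),\qquad\rho(\tau)=\max_{l>i}m_l(\tau).$$
For $\tau\in T_i$ there are good slabs on both sides of $U_i$, so $|\rho(\tau)-\lambda(\tau)|\le\mu$. Let $\tau$ and $\tau'$ be the first and last members of $T_i$. Let the index $u^+$ attain $\rho(\tau)$, and let $u^-$ attain $\lambda(\tau')$. Then
$$\begin{aligned}2\mu&\ge[\rho(\tau')-\rho(\tau)]-[\lambda(\tau')-\lambda(\tau)]\\&\ge[D(\tau',u^+)-D(\tau,u^+)]-[D(\tau',u^-)-D(\tau,u^-)].\end{aligned}$$
By (2), the last expression is the total density of $D$ on $[\tau,\tau']\times[u^-,u^+]$, which contains $T_i\times U_i$. The densities are nonnegative integers, so the claim follows.

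Lemma 8 now solves the restriction to $T_i\times U_i\times V$ in $O^*(L+\mu)$ time. Do this for every $i$. Define good, outer, and inner slabs of $V$ symmetrically, using $E$, and treat them in the same way.

There remain the triples $(\tau,u,v)$ in which the slabs of $u$ and $v$ are both outer at $\tau$. For each pair $(i,j)$, take the rows $\tau$ at which $U_i$ and $V_j$ are both outer. If there are any, restrict the instance to these rows and to $U_i\times V_j$, reduce it, and recurse.

Each $\tau$ enters at most four recursive calls, and the masses of the calls sum to at most $\mu$. The value of $g$ drops by a factor of $r$, so the depth is $O(1/\delta)$. Each call spends $O^*(L+\mu)$ time, in terms of its own parameters, outside the recursion. The bound follows. □

By Lemma 9 and (3), all the chains together take $O^*(s+\mu_0)$ time. Summing over the instances of Lemma 3 gives $O^*(n+W)$ for each of the $O(t^2)$ pairs of templates. This proves Theorem 1(a).

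## 3 Proof of Theorem 1(b)

We use the same recursion, since only Lemma 9 required integer entries.

Consider a chain at an internal node with parameters $f,g,d,e$. Lemma 8 gives two ways of solving it. A third is to sweep $G$ once for each $\tau$, in $\tilde O((f+1)g)$ time. Run the three methods side by side and stop when one finishes. The time is
$$O^*\bigl(f+g+\min\{(f+1)g,\ d,\ e\}\bigr).$$

A minimum is at most the geometric mean. Summing over the internal nodes and using Hölder's inequality and (3), we get
$$\begin{aligned}\sum\min\{(f+1)g,d,e\}&\le\sum(f+1)^{1/3}g^{1/3}(de)^{1/3}\\&\le\Bigl(\sum(f+1)\Bigr)^{1/3}\Bigl(\sum g\Bigr)^{1/3}\Bigl(\sum de\Bigr)^{1/3}\\&=O^*(s^{4/3}).\end{aligned}$$

Each node has $O(r^6)$ chains, so an instance of size $s$ takes $O^*(s^{4/3})$ time. The sizes in Lemma 3 sum to $\tilde O(n)$, and Theorem 1(b) follows.

## 4 Proof of Theorem 1(c)

We first express (1) as a four-matrix instance of size $O(N^3)$, and then realize that instance by weighted points.

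### The matrices

Let $H>0$ bound the entries of the arrays. Each index set consists of the pairs from $\{1,\dots,N\}$ in lexicographic order. We write
$$x=(p,\alpha),\qquad y=(q,\alpha'),\qquad u=(p',\beta),\qquad v=(q',\beta').$$

For each $p$, the $N\times N$ matrix
$$D_p(\alpha,\beta)=h_3(p,\alpha,\beta)+2H\alpha\beta$$
has densities in $[0,4H]$. Take the matrix on $X\times U$ that has zero first row and column, the densities of $D_p$ inside the $p$th diagonal block, and no other core elements. On that block it differs from $D_p$ by a function of the row plus a function of the column. The blocks share no rows or columns, so we can subtract these functions from entire rows and columns.

The result is a Monge matrix $D^0$ with diagonal blocks $D_p$ and with entries of absolute value $O(HN^3)$. Construct $E^0$ in the same way from the blocks
$$E_q(\alpha',\beta')=h_4(q,\alpha',N+1-\beta')+2H\alpha'\beta'.$$

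Let $\Lambda$ be a sufficiently large constant multiple of $HN^3$, and set
$$D=D^0-\Lambda(p-p')^2,\qquad E=E^0-\Lambda(q-q')^2,$$
$$F(x,y)=\begin{cases}h_1(p,q,\alpha)-2H(N+1)\alpha&\text{if }\alpha'=\alpha,\\-\Lambda&\text{otherwise,}\end{cases}$$
$$G(u,v)=\begin{cases}h_2(p',q',\beta)&\text{if }\beta'=N+1-\beta,\\-\Lambda&\text{otherwise.}\end{cases}$$

The quadratic terms add $O(N^2)$ positive densities, so $D$ and $E$ are Monge. Each of $F$ and $G$ differs from a constant in only $N^3$ entries. Thus the instance has size $O(N^3)$.

The value $\Phi$ is negative unless $p'=p$, $q'=q$, $\alpha'=\alpha$, and $\beta'=N+1-\beta$. When these conditions hold, the auxiliary terms cancel:
$$2H\alpha\beta+2H\alpha(N+1-\beta)-2H(N+1)\alpha=0.$$
Hence the optimum equals (1).

### The points

Let $m=N^2$, and identify each index set with $\{1,\dots,m\}$. The template is a square of side $8m$. To $(x,y,u,v)$ we associate the squares
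$$[x,x+8m]\times[y,y+8m]\quad\text{and}\quad[v+4m,v+12m]\times[u+4m,u+12m].$$
For $1\le i,j\le m$, the following table shows when their union contains a given point.

| Point | Covered exactly when |
|---|---|
| $(i,\ j)$ | $x\le i$ and $y\le j$ |
| $(8m+i,\ j)$ | $x\ge i$ and $y\le j$ |
| $(i,\ 8m+j)$ | $x\le i$ and $y\ge j$ |
| $(12m+i,\ 12m+j)$ | $v\ge i$ and $u\ge j$ |
| $(4m+i,\ 12m+j)$ | $v\le i$ and $u\ge j$ |
| $(12m+i,\ 4m+j)$ | $v\ge i$ and $u\le j$ |
| $(8m+i,\ 4m+j)$ | $x\ge i$ or $u\le j$ |
| $(4m+j,\ 8m+i)$ | $y\ge i$ or $v\le j$ |

A point of positive weight from the first or second line produces a positive or negative core element of $F$, respectively, at any desired position. The fourth and fifth lines do the same for $G$. The last two lines produce positive core elements of $D$ and $E$. So, with one point per core element, the covered weight differs from $\Phi$ by a sum of four functions of one variable each.

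By taking $i$ or $j$ equal to $1$ or $m$ in the first six lines, we obtain every condition of the form "variable $\le i$" or "variable $\ge i$". Up to a constant, any function of one variable is a nonnegative combination of the indicators of these conditions. Adding $O(m)$ further points therefore makes the covered weight equal to $\Phi$ plus a known constant.

To force the intended placement, add the two triples
$$(m,m),\ (8m+1,m),\ (m,8m+1)$$
and
$$(12m+1,12m+1),\ (5m,12m+1),\ (12m+1,5m).$$
Give each of these six points more weight than all the earlier points together. Every intended placement covers all six, so every optimal placement does too.

A square that contains $(m,m)$ misses the second triple, and a square that contains $(12m+1,12m+1)$ misses the first. Each square thus covers one whole triple, which forces $x,y,u,v\in[1,m]$. All points have integer coordinates, so rounding $x,y,u,v$ down loses no point.

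We have constructed $O(N^3)$ points in $O(N^3\,\mathrm{polylog}\,N)$ time, and their optimum determines (1). This proves Theorem 1(c). The weights in this construction are large, so there is no conflict with part (a).

## 5 The two-center problem with outliers

In the rectilinear two-center problem with outliers, we are given $n$ points in the plane and an integer $\ell<n$. We seek two congruent axis-parallel squares, possibly overlapping and as small as possible, that together contain all but at most $\ell$ of the points.

**Corollary 1** *For every fixed $\epsilon>0$, this problem can be solved in $O(n^{1+\epsilon})$ time, independently of $\ell$.*

**Proof** The optimal side is the width or height of the bounding box of a subset of the points. It is therefore a difference of two abscissae or of two ordinates. A difference of any given rank can be selected in $O(n\log n)$ time [JM78].

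Feasibility is monotone in the side length, and Theorem 1(a) with unit weights tests it. Binary search on the ranks in the two sets of differences uses $O(\log n)$ tests. □

## 6 Conclusion

We have shown that, for unit weights, two axis-parallel rectangles can be placed optimally almost as quickly as one. This answers the question of [DJS93] about fast exact algorithms for two rectangles, with the best possible exponent in the unit-weight case. For real weights, the exponent drops from $2$ to $4/3+\epsilon$.

We leave four questions: (i) Can the factor $n^\epsilon$ in Theorem 1(a) be replaced by a power of $\log n$? (ii) Can the algebraic methods developed for hypercliques lower the exponent in Theorem 1(b)? (iii) What is the right exponent for three identical rectangles? And (iv) does a comparable speedup exist for two congruent disks?
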